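# An arithmetic complexity dichotomy for the capacitated lot-sizing problem with stationary capacities, non-speculative motives and a semialgebraic concave holding cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the formula of the holding cost affects the work needed to solve the capacitated lot-sizing problem exactly. There are $T$ periods, stationary capacities, fixed-charge production costs and non-speculative motives. Fix a concave, non-decreasing, semialgebraic holding cost $h$. If $h$ is piecewise rational, $O(T\log^5T)$ arithmetic operations suffice. Otherwise $\Theta(T^2)$ operations are necessary and sufficient in the algebraic computation tree model, even with randomization and unit-cost evaluation of $h$. The lower bound is unconditional and uses rational demands of unrestricted precision. It applies to the costs given as an example by Piñeyro, Viera and Cancela.

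**Keywords:** capacitated economic lot-sizing problem; concave costs; algebraic complexity; lower bounds

## 1. Introduction

In the capacitated economic lot-sizing problem (CLSP), known demands over $T$ periods must be met from bounded production at the least production and holding cost. For concave costs and stationary capacities, Florian and Klein (1971) give an $O(T^4)$ algorithm. Van Hoesel and Wagelmans (1996) obtain $O(T^3)$ for linear holding costs, and Papadopoulos (2026) obtains expected time $O(T^3)$ for concave ones. For linear non-speculative costs with arbitrary set-up costs, Van Vyve (2007) reaches $O(T^2\log T)$. With non-increasing set-up and unit costs and non-decreasing capacities, there are $O(T^2)$ algorithms by Chung and Lin (1988) and van den Heuvel and Wagelmans (2006). Chen et al. (2008) treat that case with general holding costs. Feng et al. (2011) report $O(T\log T)$ for stationary capacities, non-increasing set-up costs and convex holding costs.

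Piñeyro et al. (2013) solve the concave non-speculative case with stationary capacities in $O(T^3)$ time. They use *ascending capacity constrained* (ACC) sequences, which are subplans in which only the first lot may be below capacity. To show what their model adds, they give an example with set-up cost $t$ in period $t$ and holding cost $2y+\sqrt y$. We ask whether this square root matters. Would the problem be easier with $2y+y/(1+y)$, which is also smooth, increasing and strictly concave?

Our main contribution is to show that it would, and to classify all semialgebraic concave holding costs in the same way. The piecewise rational ones admit an $O(T\log^5T)$ algorithm. Every other one has complexity $\Theta(T^2)$ in the algebraic computation tree model. The function $h$ is fixed and known, and the input has only $O(T)$ numbers, so the lower bound does not come from hiding information in a cost oracle. We know of no earlier unconditional quadratic lower bound for lot-sizing with an explicit cost function, and of no subquadratic algorithm for general piecewise rational concave holding costs.

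The lower bound builds on ideas from algebraic complexity. It uses the degree bound of Strassen (1973) and the differentiation theorem of Baur and Strassen (1983). Shamos and Yuval (1976) count branches of algebraic functions to get a quadratic bound for *evaluating* a sum of distances, whereas we must bound the cost of a *decision*. Grigoriev et al. (1997) analyze decisions through leading terms at infinitesimal points. Lickteig (1996) combines local arguments with the degree bound, and Grigoriev (1999) applies the degree bound and derivatives to randomized trees.

Section 2 fixes the model and states the result. Section 3 derives a quadratic recursion, which Section 4 accelerates for piecewise rational costs. Section 5 constructs the hard instances, Section 6 proves the lower bound, and Section 7 concludes.

## 2. Notation and mathematical formulation

Let $D_t\ge0$ be the demand, $x_t$ the production and $y_t$ the closing inventory of period $t$, and let $C>0$ be the capacity. The production costs $f_t$ and holding costs $h_t$ are concave and non-decreasing on $[0,\infty)$ and vanish at $0$. The problem, which we assume feasible, is

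$$\min\ \sum_{t=1}^T\{f_t(x_t)+h_t(y_t)\}\tag{P}$$

subject to

$$y_t=y_{t-1}+x_t-D_t,\quad 0\le x_t\le C,\quad y_t\ge0\quad(1\le t\le T),\qquad y_0=y_T=0.\tag{1}$$

**Definition 1.** The costs are *non-speculative* if the following hold for all $i<j$. First, whenever all $b_t\ge C$,

$$f_i(C)+\sum_{t=i}^{j-1}h_t(b_t)\ \ge\ \sum_{t=i}^{j-1}h_t(b_t-C)+f_j(C).\tag{2}$$

Second, whenever $0<e\le a\le C$, $0<c\le C-e$ and all $b_t\ge e$,

$$f_i(a)+\sum_{t=i}^{j-1}h_t(b_t)+f_j(c)\ \ge\ f_i(a-e)+\sum_{t=i}^{j-1}h_t(b_t-e)+f_j(c+e).\tag{3}$$

Piñeyro et al. (2013) state these conditions for integer quantities, with $e=1$, and require (2) for lots of every size. For integer data some optimal plan is integral, and Sections 3 and 4 apply unchanged to integral plans. Our algorithms are then valid under their definition too.

Definition 1 holds for any holding costs if $f_t(x)=K+x$ for $x>0$. When $C\ge1/2$ it also holds for their example,

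$$f_t(x)=t+x\quad(x>0),\qquad h_t(y)=2y+\sqrt y.\tag{E}$$

**Definition 2.** A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by real polynomial inequalities. It is *piecewise rational* if its domain splits into finitely many intervals, possibly single points, on each of which it is a quotient of polynomials with non-vanishing denominator.

We count exact operations on real numbers. Fix any finite set $\Phi$ of semialgebraic functions of one variable, extended by zero where undefined. It includes the reciprocal, the square root and the holding cost under study. One operation introduces a real constant, adds, subtracts, multiplies, applies a member of $\Phi$, or branches on the sign of a computed value.

For each $T$, an algorithm unfolds into a finite *computation tree* (Ben-Or, 1983), and its cost is the depth of that tree. This covers the real RAM without rounding. A *randomized* algorithm is a distribution on finitely many trees that returns an optimal plan with probability at least $2/3$ on each input. Its cost is their maximum depth.

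Let CLSP($h$) be problem (P) with non-speculative costs, $h_t=h$ for all $t$, and $f_t(x)=K_t+c_tx$ for $x>0$. The input consists of $C$ and the numbers $D_t,K_t,c_t$.

**Theorem 1.** *Let $h$ be a fixed concave, non-decreasing, semialgebraic function with $h(0)=0$.*

*(a) If $h$ is piecewise rational, CLSP($h$) can be solved deterministically with $O(T\log^5T)$ operations.*

*(b) Otherwise it can be solved deterministically with $O(T^2)$ operations, and every deterministic or randomized algorithm needs $\Omega(T^2)$. The lower bound holds even for algorithms that are correct only on rational data with stationary set-up costs and $c_t=1$.*

*(c) The same lower bound holds for the costs (E) with $C=3$, when the only inputs are rational demands in $[1,3]$.*

Implied constants may depend on $h$ and $\Phi$. For the standard facts used below on semialgebraic functions, Puiseux series and Tarski's transfer principle, see Basu et al. (2006).

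## 3. The ascending sequences and their restarts

We first arrange that $D_t\le C$. Put $\ell_T=0$ and $\ell_{t-1}=\max\{0,\ell_t+D_t-C\}$. Every feasible plan has $y_t\ge\ell_t$, so $\ell_0=0$. Replace $y_t$ by $y_t-\ell_t$, the demand by $\min\{C,D_t+\ell_t\}$, and $h_t(y)$ by $h_t(y+\ell_t)-h_t(\ell_t)$. This standard substitution preserves our assumptions and changes the objective by a constant.

For $0\le z<C$, let $G_t(z)$ be the least cost of periods $1,\dots,t$ with $y_t=z$, or $+\infty$ if there is no such plan. Put $V_t=G_t(0)$, which is finite. Part (a) below is a recursive form of the ACC property of Chung and Lin (1988) and Piñeyro et al. (2013).

**Proposition 1.** *Assume non-speculative costs.*

*(a) With $q=z+D_t$,*

$$G_t(z)=h_t(z)+\begin{cases}G_{t-1}(q-C)+f_t(C),&q\ge C,\\ \min\{G_{t-1}(q),\ V_{t-1}+f_t(q)\},&q<C.\end{cases}$$

*(b) The function $G_{t-1}(q)-f_t(q)$ is non-decreasing on $(0,C)$.*

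**Proof.** (a) Each finite alternative on the right is the cost of a feasible plan. Conversely, suppose $G_t(z)$ is finite. The costs are lower semicontinuous, so we can choose an optimal plan that maximizes $\sum_s sx_s$.

Suppose $0<x_s<C$ and $y_{s-1}>0$. By (3), a positive amount can be moved to $s$ from the preceding production period, which contradicts our choice. Hence $x_s\in\{0,\min(C,y_s+D_s)\}$ for all $s$.

It remains to exclude $x_t=0$ with $q\ge C$. In that case the last production period $i<t$ has $y_i\ge\dots\ge y_{t-1}\ge C$, so $x_i=C$. By (2) this lot can be moved to $t$, again a contradiction.

(b) Let $0<q<q'<C$ with $G_{t-1}(q')$ finite. Take a plan attaining this value and append a lot of size $q$ in period $t$. Move $q'-q$ units into that lot, always drawing on the last earlier period that still produces. Each move satisfies the conditions of (3). Therefore $G_{t-1}(q')+f_t(q)\ge G_{t-1}(q)+f_t(q')$. ■

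We now index inventories by *residues* $r\in[0,C)$. Define

$$r_t=(D_1+\dots+D_t)\bmod C,\qquad z_t(r)=(r-r_t)\bmod C,\qquad U_t(r)=G_t(z_t(r)).$$

Since $D_t\le C$, each reduction modulo $C$ can be done with one comparison. Let $A_t=\{r:0<z_t(r)+D_t<C\}$, and put

$$g_t(r)=h_t(z_t(r))+f_t(C)\,\mathbf 1[z_t(r)+D_t\ge C],$$

$$R_t(r)=V_{t-1}+f_t(z_t(r)+D_t)+h_t(z_t(r))\qquad(r\in A_t).$$

Set $R_t(r)=+\infty$ outside $A_t$. Proposition 1(a) becomes

$$U_t(r)=\min\{U_{t-1}(r)+g_t(r),\ R_t(r)\},\qquad V_t=U_t(r_t),\tag{4}$$

with $U_0(0)=0$ and $U_0(r)=+\infty$ for $r\ne0$.

We say that $r$ *restarts* in period $t$ if the second term of the minimum is strictly smaller. A restart opens an ACC sequence with a lot below capacity. For $r\in A_t$ and $q=z_t(r)+D_t$, it occurs exactly when $V_{t-1}<G_{t-1}(q)-f_t(q)$. By Proposition 1(b), the restarting residues form a final segment of $A_t$ ordered by $z_t$. The restarts of a finite set $Q$ in period $t$ are thus described by one *threshold*: the first restarting element of $Q\cap A_t$, if there is one.

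The thresholds for $Q=\{r_1,\dots,r_T\}$ give an optimal plan in $O(T)$ steps. Start at $(t,r)=(T,r_T)$ and go backwards. If $r$ restarts in $t$, set $x_t=z_t(r)+D_t$ and replace $r$ by $r_{t-1}$. Otherwise set $x_t=C\,\mathbf 1[z_t(r)+D_t\ge C]$ and keep $r$.

Running (4) directly on this set $Q$ therefore solves (P) with $O(T^2)$ operations and cost evaluations. This is the upper bound in Theorem 1(b).

## 4. The values of the sequences for piecewise rational holding costs

In this section each $h_t$ is given explicitly as a piecewise rational function with a bounded number of pieces of bounded degree. Then $g_t$ has the same form. The functions $f_t$ need only be evaluable at unit cost.

We use the following fact about fast polynomial arithmetic (von zur Gathen and Gerhard, 2013, Chapter 10). A sum of at most $k$ rational functions of bounded degree can be written as one fraction, and evaluated at up to $k$ points where no denominator vanishes, with $O(k\log^2k)$ operations. The roots of unity that this requires can be obtained by square roots.

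**Proposition 2.** *Let $I$ be an interval of $n$ periods. Given $O(n)$ queries $(i,j,r)$ with $[i,j]\subseteq I$, all the sums $\sum_{t=i}^jg_t(r)$ can be computed with $O(n\log^4(2n))$ operations.*

**Proof.** Build one balanced binary tree on $I$ and another on the sorted query residues.

For a query $(i,j,r)$, split $[i,j]$ into $O(\log 2n)$ disjoint nodes of the first tree. Assign the query to every pair formed by one of these nodes and a node of the second tree containing $r$.

For a piece of $g_t$, split the query residues lying in that piece into $O(\log 2n)$ disjoint nodes of the second tree. Assign the piece to every pair formed by a node of the first tree containing $t$ and one of these nodes.

A query and a piece share exactly one pair if $t\in[i,j]$ and $r$ lies in the piece. Otherwise they share none. At each pair, evaluate the sum of the assigned pieces at the assigned residues, and then add up the results for each query. There are $O(n\log^2 2n)$ assignments in all, so the fact above gives the bound. ■

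The queries needed by (4) depend on earlier answers, while Proposition 2 needs them in advance. We remove this dependence by first solving the recursion on a sample of the residues, in the spirit of fractional cascading (Chazelle and Guibas, 1986).

**Proposition 3.** *Let $I=\{a+1,\dots,b\}$ have $n$ periods, and let $Q$ be a set of $O(n)$ residues. Let $Q'\subseteq Q$ contain every fourth element of $Q$ in sorted order, starting with the first. Suppose we know $U_a$ on $Q$, the values $V_a,\dots,V_b$, and the thresholds for $Q'$ throughout $I$. Then $U_b$ on $Q$ and the thresholds for $Q$ throughout $I$ can be found with $O(n\log^4(2n))$ operations.*

**Proof.** Fix $t\in I$. Ordered by $z_t$, the set $Q\cap A_t$ is a run of cyclically consecutive elements of $Q$. The elements at or after the threshold for $Q'$ restart, and we call them *known restarts*. Those at or before the last non-restarting element of $Q'\cap A_t$ do not restart. The remaining elements are consecutive and avoid $Q'$, so there are at most three.

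*Mark* the pairs $(t,r)$ for these remaining elements, and also all pairs $(b,r)$ with $r\in Q$. There are $O(n)$ marked pairs.

For a marked pair $(t,r)$, let $s<t$ be the latest period of $I$ for which $(s,r)$ is marked or is a known restart. Put $s=a$ if there is none. The known restarts of one period form at most two intervals of $Q$. Hence a sweep over time with a segment tree finds all these $s$ in $O(n\log 2n)$ steps.

The residue $r$ does not restart strictly between $s$ and $t$, so

$$U_{t-1}(r)+g_t(r)=U_s(r)+\sum_{i=s+1}^tg_i(r).$$

Compute all these sums by Proposition 2, and process the marked pairs by increasing $t$. The value $U_s(r)$ is given, or has already been computed, or equals $R_s(r)$. In the last case it costs $O(1)$ operations, since $V_{s-1}$ is known. Now (4) gives $U_t(r)$ and tells whether $r$ restarts in $t$. This supplies the required output. ■

**Proposition 4.** *For non-speculative costs satisfying the assumptions of this section, (P) can be solved with $O(T\log^5T)$ operations.*

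**Proof.** We define a recursive procedure. It receives an interval $I=\{a+1,\dots,b\}$ of $n$ periods, a set $Q\supseteq\{r_t:t\in I\}$ with $|Q|\le4n$, the value $V_a$, and $U_a$ on $Q$. It returns $V_t$ and the threshold for $Q$ for each $t\in I$, together with $U_b$ on $Q$.

If $n=1$, apply (4). Otherwise treat the two halves of $I$ in chronological order. For a half $I'$ with $n'$ periods, let $Q'$ consist of every fourth element of $Q$ and the residues $r_t$ with $t\in I'$. Then $|Q'|\le n+n'\le4n'$. Call the procedure on $(I',Q')$ and extend its output to $Q$ by Proposition 3. The output for the first half provides the initial values for the second.

There are two recursive calls and $O(n\log^4 2n)$ further operations. The call with $I=\{1,\dots,T\}$ and $Q=\{r_1,\dots,r_T\}$ therefore costs $O(T\log^5T)$. ■

This proves Theorem 1(a).

## 5. A family of instances with many optimal sequences

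From now on $h$ is as in Theorem 1(b). A semialgebraic function is analytic and algebraic between finitely many points. Hence there is an open interval $J\subseteq(0,\infty)$ on which $h$ is an analytic branch of an algebraic function of degree at least $2$ over $\mathbb C(y)$. Let $B\subset\mathbb C$ be the finite set of its branch points. Since $h$ is concave, non-decreasing and constant on no subinterval of $J$, we have $h'>0$ on $J$.

Choose positive rationals $C$ and $\delta$ such that $[C-2\delta,C]\subset J$ and distinct points of $B$ are more than $2\delta$ apart. For (E) we have $B=\{0\}$, and we take $C=3$ and $\delta=1$. Put

$$M=h(C),\quad \mu=h'(C),\quad n=\lfloor T/18\rfloor,\quad \Delta=\frac{3M}{\mu n},\quad m=\Big\lfloor\frac{\delta}{2\Delta}\Big\rfloor,\quad N=n+2m+1.$$

Concavity gives $\delta\mu\le M$, so $m\le n/6$. For large $T$ we have $m=\Theta(T)$ and $N\le2n\le T/9$.

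The first $T-N$ periods have demand $C$. They must produce at capacity and leave no inventory. We renumber the last $N$ periods as $1,\dots,N$. Their unit production cost is $1$ and their set-up costs are $K+\kappa t$, where

$$K\ge NM,\qquad 0\le\kappa<M.$$

For Theorem 1(b), take $\kappa=0$ and any rational $K\ge NM$. For (E) we have $\kappa=1$ and $K=T-N\ge8N$, which suffices because $M=6+\sqrt3<8$.

The demands are $D_t=C-(S_t-S_{t-1})$, where $S_0=0$ and

$$C-\delta=S_1<\dots<S_n<C<S_{n+1}<\dots<S_N<C+\delta.\tag{5}$$

Thus $S_t$ is the spare capacity accumulated up to period $t$. All demands are positive, and for (E) they lie in $[1,3]$. Call a period *idle* if it does not produce, and define

$$\gamma_j=\sum_{t=1}^{j-1}h(C-S_j+S_t)-\kappa j\qquad(n<j\le N).\tag{6}$$

Every argument of $h$ in (6) lies in $(C-2\delta,C)$.

**Proposition 5.** *Every optimal plan has exactly one idle period. The periods that are idle in some optimal plan are the minimizers of $\gamma_j$.*

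**Proof.** We have $y_t=S_t-\sum_{s\le t}(C-x_s)$. Since $S_N<2C$, at most one period is idle. If $j$ is idle, then $y_j\ge0$ gives $j>n$ and $y_t\ge C-S_j+S_t$ for $1\le t<j$.

All these bounds are attained by the ACC sequence $(2C-S_j,C,\dots,C,0)$ on periods $1,\dots,j$. Following it with $x_t=D_t$ for $t>j$ incurs no further holding cost.

Let $Z$ be the cost of producing $x_t=D_t$ in every period. A plan with no idle period costs at least $Z$. The best plan idle in $j$ costs $Z-K+\gamma_j$, which is less than $Z$ because $\gamma_j<NM$. ■

Put $j_k=n+1+2k$ and write $u_k=S_{j_k}$ for $0\le k\le m$. For $k\ge1$, write $w_k=S_{j_k-1}$. Fix rational $S_2,\dots,S_n$ as in (5), and fix $u_0=C+\delta/2$. The free parameters are $u=(u_1,\dots,u_m)$ and $w=(w_1,\dots,w_m)$.

We also fix some data describing $\Phi$. There are a finite set $\Sigma\subset\mathbb R$ and an integer $d\ge2$ with the following property. On each component of $\mathbb R\setminus\Sigma$, each $\varphi\in\Phi$ is analytic and satisfies

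$$P(y,\varphi(y))=0,\qquad P_2(y,\varphi(y))\ne0\tag{7}$$

for some real polynomial $P$ of degree at most $d$. Here $P_1$ and $P_2$ denote the partial derivatives of $P$.

Let $F_0\subset\mathbb R$ be any countable real closed field containing $\Sigma$, the coefficients of these polynomials and the parameters defining $\Phi$. For every real $y$, the number $\varphi(y)$ has degree at most $d$ over $F_0(y)$.

**Proposition 6.** *There are parameters $(u,w^*)$ satisfying (5) such that $u_1,\dots,u_m$ are algebraically independent over $F_0$ and*

$$\gamma_{j_k}=\gamma_{j_0}<\gamma_{j_k-1}\qquad(1\le k\le m).\tag{8}$$

*Each $w_k^*$ is algebraic over $F_0(u_1,\dots,u_k)$.*

**Proof.** We choose $w_k^*$ and $u_k$ inductively, with $u_{k-1}<w_k^*<u_k<u_{k-1}+\Delta$. This ensures (5), because $m\Delta\le\delta/2$.

Let $\Gamma(\omega,\nu)$ be the value of $\gamma_{j_k}-\gamma_{j_0}$ when $w_k=\omega$ and $u_k=\nu$. For $u_{k-1}\le\omega\le\nu\le u_{k-1}+\Delta$, formula (6) gives

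$$\Gamma(u_{k-1},u_{k-1})=2(M-\kappa)\in(0,2M],\qquad \frac{\partial\Gamma}{\partial\nu}\le-n\mu,\qquad \frac{\partial\Gamma}{\partial\omega}>0.$$

Since $n\mu\Delta=3M$, the function $\Gamma(u_{k-1},\cdot)$ has a zero in $(u_{k-1},u_{k-1}+\Delta)$. By the implicit function theorem, this zero $\nu(\omega)$ increases strictly and continuously as $\omega$ increases from $u_{k-1}$.

At $\omega=u_{k-1}$ we have $\gamma_{j_k-1}-\gamma_{j_0}=M-\kappa>0$. So every $\omega$ slightly above $u_{k-1}$, together with $\nu(\omega)$, satisfies (8) and the required ordering. The values $\nu(\omega)$ fill an interval, and we choose one that is transcendental over the countable field $F_0(u_1,\dots,u_{k-1})$.

Finally, $w_k^*$ is an isolated solution of the semialgebraic equation $\Gamma(\omega,u_k)=0$. By induction, the parameters of this equation are algebraic over $F_0(u_1,\dots,u_k)$, and hence so is $w_k^*$. ■

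Put $F=F_0(u_1,\dots,u_m)$. The next proposition is where the irrationality of $h$ is essential.

**Proposition 7.** *For large $T$, we have $[F(w^*):F]\ge2^{nm/2}$.*

**Proof.** Fix $k$ and let $p=j_k-2\ge n$. Consider, near $\nu=u_k$, the functions

$$\psi_t(\nu)=h(C+S_t-\nu)\quad(1\le t\le p),\qquad \psi=\psi_1+\dots+\psi_p.$$

We first show that $\psi$ has degree at least $2^p$ over $\mathbb C(\nu)$. Let $L_t$ be the Galois closure of $\mathbb C(\nu,\psi_t)$ over $\mathbb C(\nu)$, and let $L_t'$ be the compositum of the fields $L_s$ with $s\ne t$.

The finite branch points of $L_t$ lie in $C+S_t-B$. These sets are pairwise disjoint, since $0<|S_t-S_s|<2\delta$. Hence $L_t\cap L_t'$ is unramified over all of $\mathbb C$. As $\mathbb C$ is simply connected, $L_t\cap L_t'=\mathbb C(\nu)$. The Galois group of the full compositum is therefore the direct product of the groups of the $L_t$.

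Suppose $(\sigma_1,\dots,\sigma_p)$ fixes $\psi$. Then $\sigma_t\psi_t-\psi_t$ lies in $L_t\cap L_t'=\mathbb C(\nu)$. Its trace from $L_t$ is zero, so it is zero. The stabilizer of $\psi$ is thus the product of the stabilizers of the $\psi_t$. Each has index at least $2$, which proves the claim.

Let $\Lambda$ be the field of real numbers algebraic over $F_0(u_l:l\ne k)$. It contains $S_1,\dots,S_p$ but not $u_k$. Suppose $W(u_k,\psi(u_k))=0$ for a polynomial $W$ over $\Lambda$. The set of $\nu$ with $W(\nu,\psi(\nu))=0$ is semialgebraic over $\Lambda$, so its boundary points lie in $\Lambda$. It therefore contains a neighbourhood of $u_k$. It follows that the number $\psi(u_k)$ has degree at least $2^p$ over $\Lambda(u_k)$.

By (8),

$$\psi(u_k)+h(C-u_k+w_k^*)=\gamma_{j_0}+\kappa j_k\in F_0.$$

So $\psi(u_k)$ has degree at most $d$ over $\Lambda(u_k,w_k^*)$. Hence, for large $T$, the degree of $w_k^*$ over $\Lambda(u_k)$ is at least $2^p/d\ge2^{n/2}$. The same bound holds over the subfield $F(w_1^*,\dots,w_{k-1}^*)$. Multiplying over $k$ completes the proof. ■

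## 6. The number of operations needed to break the ties

We run the algorithm infinitesimally close to the instance of Proposition 6. Let $H$ be the field of Hahn series $\sum_\alpha a_\alpha\varepsilon_1^{\alpha_1}\cdots\varepsilon_m^{\alpha_m}$. These have real coefficients and well-ordered support in $\mathbb Q^m$, ordered lexicographically. The field $H$ is real closed, and

$$0<\varepsilon_1\ll\varepsilon_2\ll\dots\ll\varepsilon_m\ll1.$$

By the transfer principle, semialgebraic functions and computation trees extend to $H$.

For $p\ne0$, let $v(p)=(v_1(p),\dots,v_m(p))$ be its least exponent. The sign of $p$ is the sign of the corresponding coefficient. If $v(p)\ge0$, the constant term of $p$ is called its *standard part*.

From now on put $w_k=w_k^*+\varepsilon_k$.

**Definition 3.** A *program* of length $L$ is a sequence $p_1,\dots,p_L$ in $H$ that begins with $w_1,\dots,w_m$. Each later term is an element of $F$, or a sum, difference or product of two earlier terms, or the value of some $\varphi\in\Phi$ at an earlier term. The program *detects* $k$ if $v_k(p_i)\ne0$ for some nonzero $p_i$.

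**Proposition 8.** *If a program of length $L$ detects every $k$, then $[F(w^*):F]\le2^{\beta L}$, where $\beta\ge1$ depends only on $\Phi$.*

**Proof.** The value of $\varphi$ at a point of $\Sigma$ lies in $F_0$, and we treat it as a constant. All other applications of $\varphi$ satisfy (7).

Let $\partial_k$ be termwise differentiation with respect to $\varepsilon_k$. It is a derivation of $H$ that vanishes on $\mathbb R$. For $p\ne0$,

$$\varepsilon_k\,\partial_kp/p=v_k(p)+\text{an infinitesimal}.\tag{9}$$

Since every $k$ is detected, there are integers $\lambda_i$ with $\sum_i\lambda_iv_k(p_i)\ne0$ for all $k$. Here and below the sums run over the nonzero terms. Define

$$q_k=\sum_i\frac{\lambda_i}{p_i}\,\partial_kp_i.$$

By (9), $v(q_k)$ is the negative of the $k$-th unit vector.

*All the $q_k$ can be computed in $O(L)$ steps.* For $i>m$, the derivative $\partial_kp_i$ is a linear combination of at most two earlier derivatives. The coefficients do not depend on $k$ and cost $O(1)$ operations. For an application of $\varphi$, the coefficient is $-P_1/P_2$.

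Substitute these relations into $q_k$ for $i=L,L-1,\dots,m+1$, as in Baur and Strassen (1983). After $O(L)$ operations, the same for all $k$, we are left with a combination of $\partial_kw_1,\dots,\partial_kw_m$. Its coefficients are $q_1,\dots,q_m$. We may thus extend the program to one of length $L'=O(L)$ containing all the $q_k$. Let $E=F(p_1,\dots,p_{L'})$.

*We have $[E:F(q)]\ge[F(w^*):F]$.* Distinct monomials in $q_1,\dots,q_m$ have distinct least exponents. Consequently every element of $F(q)$ with $v\ge0$ has its standard part in $F$.

Choose monomials whose values at $w^*$ form a basis of $F(w^*)$ over $F$. Suppose their values at $w$ satisfied a non-trivial linear relation over $F(q)$. Dividing by a coefficient with least $v$ and taking standard parts would give a non-trivial relation over $F$ at $w^*$. This is impossible, and the inequality follows.

*We have $[E:F(q)]\le d^{L'}$.* Introduce one unknown for each term of the extended program. Each term after the first $m$ gives an equation over $F$ of degree at most $d$, using (7) for applications of $\varphi$. Add $m$ equations stating that the appropriate unknowns equal $q_1,\dots,q_m$. This is a square system over $F(q)$, and $(p_i)$ is a solution.

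This solution is nonsingular. The Jacobian of the first $L'-m$ equations is triangular in the last $L'-m$ unknowns, with nonzero diagonal. Its kernel thus has the basis $(\partial_lp_i)_i$, for $1\le l\le m$. On this basis the last $m$ equations have the matrix $(\partial_lq_k)$. That matrix is invertible, because by (9) the matrix $(\varepsilon_l\,\partial_lq_k/q_k)$ has standard part minus the identity.

So the solution is algebraic over $F(q)$, and its $[E:F(q)]$ conjugates are distinct nonsingular solutions. By Bézout's inequality, $L'$ equations of degree at most $d$ in $L'$ unknowns have at most $d^{L'}$ isolated solutions. Combining the two inequalities proves the proposition. ■

Now run a tree with constants in $F_0$ on the instance $(u,w)$. The *program of the run* consists of:

- the numbers $w_k$ and the $O(T)$ steps that form the input from $w$ and elements of $F$;
- all values computed along the path;
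- the differences $p-s$, for every $s\in\Sigma$ and every argument $p$ of a function in $\Phi$.

Its length is $O(T+\text{depth})$. Let $w^{(k)}$ be obtained from $w$ by replacing $\varepsilon_k$ with $-\varepsilon_k$.

**Proposition 9.** *If the program of the run does not detect $k$, the tree follows the same path on $(u,w)$ and $(u,w^{(k)})$.*

**Proof.** Let $H_k$ be the subfield of series in which all exponents of $\varepsilon_k$ are integers. The substitution $\varepsilon_k\mapsto-\varepsilon_k$ is an automorphism $\theta$ of $H_k$. It acts termwise, and it preserves the sign of every $p$ with $v_k(p)=0$.

We show by induction that every value $p$ of the first run lies in $H_k$ and that the second run computes $\theta p$ in its place. As $k$ is not detected, all sign tests then agree. Constants and ring operations are immediate, and so is $\varphi(p)$ for real $p$. Two cases remain.

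Suppose $p=s+\tau$, where $s\in\mathbb R\setminus\Sigma$ and $\tau$ is infinitesimal. Then $\varphi(p)$ is the Taylor series of $\varphi$ at $s$ evaluated at $\tau$, whatever the sign of $\tau$. Hence $\varphi(p)\in H_k$ and $\varphi(\theta p)=\theta\varphi(p)$.

Otherwise there is a nonzero infinitesimal $\tau$ with $p=s+\tau$ for some $s\in\Sigma$, or with $p=1/\tau$. Then $\varphi(p)$ is a Puiseux series in $|\tau|$, determined by $\varphi$, the point $s$ or $\infty$, and the sign of $\tau$. The program contains $\tau$ or $1/\tau$, so $v_k(\tau)=0$. In particular $\theta\tau$ has the sign of $\tau$, and the same series applies in both runs.

Write $|\tau|=a\varepsilon^\alpha(1+\rho)$, with $a>0$, $\alpha_k=0$ and $\rho\in H_k$ infinitesimal. The binomial series shows that every rational power $|\tau|^e$ lies in $H_k$ and is mapped by $\theta$ to $|\theta\tau|^e$. Again $\varphi(p)\in H_k$ and $\varphi(\theta p)=\theta\varphi(p)$. ■

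**Proof of the lower bounds in Theorem 1.** Consider a randomized algorithm of cost $L$ that is correct on the rational instances of Section 5. Choose $F_0$ so that it also contains all constants of its trees, and then choose $(u,w^*)$ by Proposition 6.

Call an instance *positive* if $j_0$ is the only minimizer of $\gamma_j$, and *negative* if $j_0$ is not a minimizer. By Proposition 5, testing whether $x_{j_0}=0$ in an optimal plan separates these two cases. Put $\eta=1/(80\beta)$. A majority vote over a constant number of runs gives a decision algorithm of depth $O(L+1)$. Its error probability is at most $\eta$ on rational positive and negative instances.

Let $X\subset\mathbb R^{2m}$ be the set of positive or negative instances on which the error probability exceeds $\eta$. It is a Boolean combination of the sets on which the individual trees err, so it is semialgebraic over $F_0$. It has no rational point and hence no interior. It therefore lies in the zero set of a nonzero polynomial over $F_0$.

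The coordinates of $(u,w)$ are algebraically independent over $F_0$, and so are those of each $(u,w^{(k)})$. By transfer, the error probability is at most $\eta$ at each of these points that is positive or negative.

At $(u,w)$, equations (6) and (8) give

$$\gamma_{j_k}-\gamma_{j_0}=\sum_{l=1}^k\big[h(C-u_k+w_l)-h(C-u_k+w_l^*)\big].\tag{10}$$

The leading term of (10) is $h'(C-u_k+w_k^*)\,\varepsilon_k$, which is positive. The strict inequalities in (8) survive an infinitesimal perturbation. So $(u,w)$ is a positive instance. At $(u,w^{(k)})$ the leading term of (10) changes sign, so that instance is negative.

A random tree errs at $(u,w)$ with probability less than $1/2$. By Markov's inequality, it errs at more than $2\eta m$ of the points $(u,w^{(k)})$ with probability at most $1/2$. Fix a tree for which neither event occurs. By Proposition 9, the program of its run on $(u,w)$ detects all but at most $2\eta m$ indices. Its length is at most $\beta'(L+T)$ for a constant $\beta'$.

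For each undetected $k$, append the computation of $\gamma_{j_k}-\gamma_{j_0}$ from (6). This takes at most $10n$ steps and detects $k$, by (10). Propositions 7 and 8 now give

$$\frac{nm}{2}\ \le\ \beta\big(\beta'(L+T)+20\eta\,nm\big)=\beta\beta'(L+T)+\frac{nm}{4}.$$

Since $nm=\Theta(T^2)$, we obtain $L=\Omega(T^2)$. The two choices of set-up costs in Section 5 give parts (b) and (c). ■

## 7. Conclusions

For the non-speculative CLSP with stationary capacities, fixed-charge production costs and a fixed semialgebraic concave holding cost, the arithmetic complexity is either nearly linear or quadratic. It is nearly linear exactly when the holding cost is piecewise rational. The example of Piñeyro et al. (2013) is on the quadratic side, and it changes sides when $\sqrt y$ is replaced by $y/(1+y)$. The formula of the production cost has no such effect, since Proposition 4 allows any concave non-speculative production costs that can be evaluated in constant time.

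The lower bound concerns exact solutions for demands of unrestricted precision, in a model without rounding or bit operations. It does not exclude faster approximation, or faster algorithms for small integer data. We have not determined whether the logarithmic factors in Theorem 1(a) can be removed, nor what happens for transcendental holding costs such as $\log(1+y)$.
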